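# A Square-Root Entropy Threshold for Boosted Nearest Neighbors on Normalized Descriptors, and How Splitting Moves It

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leveraged k-NN rule sees a query only through its list of neighbors. Boosted versions of the rule have nevertheless been reported to approach linear SVMs on descriptors with thousands of coordinates, once these are split into blocks. We determine how far from uniform the data can be for such behavior to be guaranteed. The measure is the entropy deficiency $L$ of a distribution on the unit sphere of $\mathbb R^d$, that is, its order-two Rényi divergence from the uniform measure.

We study the Newton boosting algorithm N³, with held-out prototypes and $k$ nearly proportional to the sample size. For large $d$ and $L\le\sqrt d/\ln^5d$, it needs $d^{s+o(1)}$ examples to come within any fixed accuracy of the calibrated risk of the best bounded-norm polynomial of fixed degree $s$. Nothing else is assumed about the data or the labels. For $L\le d^{1/2-\delta}$ it needs $O(d^s)$ examples, which is optimal. For $\sqrt d\le L\le d$, there is a linearly separable problem on which every rule based on neighbor ranks needs $\Omega(e^{cL^2/d})$ examples. The threshold is thus $\sqrt d$, up to logarithms. Finally, for linear targets, jointly boosting $n$ random blocks of a descriptor raises the tolerated deficiency by a factor of order $\sqrt n$, provided $n$ is at most polynomial in the block length.

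## 1. INTRODUCTION

A classifier can consult a query in two ways. Linear and kernel machines use its coordinates, or the values of its inner products with the data. Nearest neighbor rules use only the identities of the closest stored points. The second kind of information is widely held to lose its meaning in high dimension, where distances concentrate [4].

Leveraged k-NN rules learn a vote for each stored point by boosting [2]. Bel Haj Ali, Nock, Nielsen and Barlaud [1] gave a Newton-Raphson algorithm for these votes, N³, developed further in [3]. Under a weak learning assumption, they bounded its training risk. They also observed that its accuracy improves when the descriptor is split into blocks, and then approaches that of a linear SVM. This leaves two questions. When can learned votes overcome the curse of dimensionality, and what does splitting contribute?

Existing theory does not answer them. Rates for neighbor and prototype rules [5, 6] rely on locality, and for Lipschitz targets they require a sample exponential in the intrinsic dimension. The same is true of the bounds of Dasgupta and Tosh [7] for linear readouts of top-$k$ lists, the model closest to ours. Kernel and random feature methods learn degree-$s$ polynomials on the uniform sphere from about $d^s$ examples [8, 9], but those features are fixed in advance. The radius of a k-NN ball depends on the query and on the unknown distribution, and the resulting operator is not symmetric.

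We prove three results.

1. **Below the threshold** (Theorem 1). A version of N³, with ordinary Euclidean neighbor lists and large $k$, competes with bounded-norm polynomials of fixed degree under every distribution of deficiency at most $\sqrt d/\ln^5d$. The density may be discontinuous and may vanish on almost all of the sphere. No weak learning assumption is made.
2. **Above the threshold** (Theorem 2). Once the deficiency is much larger than $\sqrt{d\ln d}$, neighbor ranks in a polynomial sample can be almost independent of a linearly separable label.
3. **Splitting** (Theorem 3). A random split into $n$ blocks divides the deficiency by about $n$, while the threshold drops only by $\sqrt n$. For linear targets this can turn a superpolynomial sample size into a polynomial one.

The main step shows that the non-symmetric neighbor operator is essentially positive definite below the threshold. Several tools are borrowed. Combining hypercontractivity with the spectrum of a rotation-invariant operator follows Klartag and Regev [10], after [11]. The optimization argument is that of [12, 13]. Independent prototypes are used in [6]. The effect of a random split on entropy is a spherical analogue of a lemma of Nisan and Zuckerman [14].

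Sections 2 and 3 fix the setting and the losses. Section 4 gives the algorithm, the main theorem and the positivity property. Section 5 proves the upper and lower bounds, Section 6 treats splitting, and Section 7 concludes.

## 2. PROBLEM STATEMENT

An observation is $x=(x^1,\dots,x^n)$, where each *block* $x^b$ lies on the unit sphere $\mathbb S^{d-1}$. The unsplit case is $n=1$. Labels are $y\in\{-1,+1\}$, as in one class of a one-vs-rest scheme. The blocks and the label may depend on each other arbitrarily.

We are given an i.i.d. sample $S=\{(x_i,y_i)\}_{i\le m}$ and $m$ further independent observations $z_1,\dots,z_m$, the *prototypes*. Write $j\to_kx^b$ when $z_j^b$ is among the $k$ points of $z_1^b,\dots,z_m^b$ closest to $x^b$ in Euclidean distance. A leveraged rule is
$$H(x)=\sum_{b=1}^n\ \sum_{j\to_kx^b}\alpha_{bj}.$$
In [1] each coefficient is multiplied by the label of its prototype. Coefficients of either sign are allowed, so this changes nothing.

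Let $\sigma$ be the uniform probability on the sphere. The *deficiency* of a law $\mu=p\sigma$ is
$$\Delta(\mu)=\ln\int p^2\,d\sigma .$$
Conditioning $\sigma$ on any event of probability at least $e^{-L}$ gives $\Delta\le L$. So does taking the direction of $v+g$, where $g$ is standard Gaussian and $v$ is any independent vector with $|v|^2\le L$. So does any mixture of such laws.

We write $\|\cdot\|_\sigma$ and $\|\cdot\|_\mu$ for $L^2$ norms. The comparison class is
$$\mathcal P(s,B)=\Big\{f(x)=\sum_bf_b(x^b):\ f_b\text{ a polynomial of degree}\le s,\ \sum_b\|f_b\|_\sigma^2\le B^2\Big\}.$$
For $n=s=1$ it contains $\langle w,x\rangle$ whenever $|w|\le B\sqrt d$, so it covers margins of order $1/\sqrt d$.

The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3. CALIBRATED LOSSES

The loss $F(u)$ is any of
$$\ln(1+e^{-u}),\qquad\ln(1+2^{-u}),\qquad\sqrt{1+u^2}-u .$$
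These are criteria A, B and C of [1]. Its fourth criterion is unbounded below and is not treated here. Each of the three is positive, strictly decreasing, convex and 2-Lipschitz, and satisfies
$$\ln2\le F(0)\le1,\qquad F''\le\beta:=F''(0)\le1,\qquad F(u)\le1/u\quad(u>0).\tag{1}$$

The calibrated risk is $R(H)=\mathbb E F(yH(x))$, and $R_S(H)$ is its average over $S$. The error of $\operatorname{sign}H$ is at most $R(H)/\ln2$. For the logistic loss, a risk within $\varepsilon$ of the minimum over all functions gives an error within $C\sqrt\varepsilon$ of the Bayes error [15].

## 4. N³ IN HIGH DIMENSION

### 4.1. Algorithm

Let $m_{bj}=|\{i:j\to_kx_i^b\}|$ be the size of an inverse neighborhood.

> **Algorithm 1.** Input: $S$, the prototypes, $F$, $k$, $T$, $\varepsilon$.
>
> Start from $\alpha=0$ and repeat $T$ times:
> 1. For each pair with $m_{bj}>0$, compute
> $$\delta_{bj}=-\frac1{\beta\,m_{bj}}\sum_{i:\,j\to_kx_i^b}y_iF'(y_iH(x_i)).$$
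> 2. Pick a pair maximizing $m_{bj}\delta_{bj}^2$, and add $\delta_{bj}$ to $\alpha_{bj}$.
>
> Output $\hat H$, the rule $H$ clipped to $[-1/\varepsilon,1/\varepsilon]$.

The update is that of N³. There are four differences from the implementation in [1]:

- The prototypes are held out.
- The oracle weighs each step by the size of its inverse neighborhood.
- The blocks are boosted jointly rather than separately.
- The output is clipped, which does not affect its sign.

Fix integers $a,s\ge1$. For $d^{1/4}\le L\le\sqrt d/\ln^5d$, put
$$D=\left\lceil\frac{3(a+s+3)\ln d}{\ln(\sqrt d/L)}\right\rceil,\qquad t_0=6\sqrt D,\qquad\kappa=\sigma\{\sqrt d\,x_1\ge t_0\}.\tag{2}$$
Then $\kappa\asymp e^{-18D}/\sqrt D$. Hence $\kappa=d^{-o(1)}$ throughout this range, and $\kappa$ is bounded below when $L=d^{1/2-\delta}$ with fixed $\delta$. The restriction $L\ge d^{1/4}$ costs nothing, since $L$ is only an upper bound on the deficiency.

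**Theorem 1.** *For all $a,s\ge1$, $B>0$ and $\varepsilon\in(0,1)$ there are $A,d_0$ with the following property. Let $d\ge d_0$, $n\le d^a$ and $d^{1/4}\le L\le\sqrt d/\ln^5d$. Suppose that the law of every block has deficiency at most $L$. Run Algorithm 1 with*
$$k=\lceil\kappa m\rceil,\qquad T\ge A\kappa^{-3}n^2d^s,\qquad m\ge AT\ln(2n).$$
*Then*
$$\mathbb E\,R(\hat H)\le\inf_{f\in\mathcal P(s,B)}R(f)+7\varepsilon .$$

**Comments on Theorem 1.** For $n=1$ the sample size is $d^{s+o(1)}$, and it is $O(d^s)$ when the deficiency is at most $d^{1/2-\delta}$. If some $f\in\mathcal P(s,B)$ has $yf(x)\ge1$ almost surely, the theorem applied to $f/\varepsilon$ bounds the expected error by $12\varepsilon$.

Learning the votes is essential. Take $n=1$, $\mu=\sigma$, and let the positive class be a cap of mass $1/4$. Suppose $\ln m=o(d)$. With high probability, all inner products between the query and the sample are $o(1)$. Given a typical query and these inner products, the sample labels are independent, each positive with probability $1/4+o(1)$. By Markov's inequality, majority k-NN then has error at least $1/8-o(1)$, for every $k$. Algorithm 1 reaches any fixed error on this problem with $O(d)$ examples.

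### 4.2. The key property: the neighbor operator is almost positive

Fix one block, with law $\mu=p\sigma$ and $\Delta(\mu)\le L$. With infinitely many prototypes, the votes $\varphi(z_j)/k$ would produce the average $Q\varphi(x)$ of $\varphi$ over the cap of $\mu$-mass $\kappa$ around $x$. We must solve $Q\varphi\approx f$.

If all caps had the same radius, $Q$ would be symmetric. The radius in fact varies with $x$. This variation cannot be treated as an additive error, because $\varphi$ may need norm $d^{s/2}$. We show instead that it is a small *relative* error in a weaker norm.

Put $\omega=(L/\sqrt d)^{1/3}$ and $\rho=d^{-(a+s+2)}$. From now on $d$ is large in terms of $a,s,B,\varepsilon$. Uniformly in $L$,
$$s<D\le\ln d,\qquad\omega\ge d^{-1/12},\qquad D^{3/2}\omega=o(1),\qquad\omega^D\le\rho/d.\tag{3}$$

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$, and $\Pi_\ell$ the projection onto it in $L^2(\sigma)$. We use the hypercontractive inequality [17]:
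$$\|h\|_{L^r(\sigma)}\le(r-1)^{\ell/2}\|h\|_\sigma\qquad(h\in\mathcal H_\ell,\ r\ge2).\tag{4}$$

**Lemma 1.** *In any dimension, suppose $\Delta(\mu)\le L$ and $1\le\ell\le L/2$. Put $\theta_\ell=(2eL/\ell)^{\ell/2}$. For $h\in\mathcal H_\ell$ and $g\in L^2(\mu)$,*
$$\|h\|_\mu\le\|h\|_{L^{L/\ell}(\mu)}\le\theta_\ell\|h\|_\sigma,\qquad\|\Pi_\ell(gp)\|_\sigma\le\theta_\ell\|g\|_\mu .$$

*Proof.* Let $r=L/\ell\ge2$. Cauchy–Schwarz gives $\|h\|_{L^r(\mu)}\le e^{L/(2r)}\|h\|_{L^{2r}(\sigma)}$, and (4) yields the first claim. The second follows by duality. ∎

For $\ell=0$ the $L^2$ bounds hold with $\theta_0=1$.

For $u\in[-1,1]$, set $t=t_0+u/t_0$ and
$$\mathrm{Cap}_u(x)=\{z:\sqrt d\langle x,z\rangle\ge t\}.$$
By the Funk–Hecke formula, the operator $h\mapsto\kappa^{-1}\int_{\mathrm{Cap}_u(x)}h\,d\sigma$ acts on $\mathcal H_\ell$ as a scalar $\lambda_\ell(u)$. Write $\lambda_\ell=\lambda_\ell(0)$, so that $\lambda_0=1$.

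**Lemma 2.**

*(a) For $1\le\ell\le2D$, we have $ct_0/\sqrt d\le\lambda_\ell/\lambda_{\ell-1}\le Ct_0/\sqrt d$.*

*(b) For $\ell\le D$, the function $\gamma_\ell(u)=\lambda_\ell(u)/\lambda_\ell$ is analytic and bounded by $C$ on the complex disc $|u|\le1$. On $[-1,1]$, we have $\gamma_0'\le-c$.*

*(c) If $D\le j\le d$, $\ell>j$ and $u\in[-1,1]$, then $|\lambda_\ell(u)|+|\lambda_\ell'(u)|\le C(50j/d)^{j/2}$.*

*Proof.* The density of $\sqrt d\,x_1$ under $\sigma$ is $w(t)=c_d(1-t^2/d)^{(d-3)/2}$, where $c_d\to(2\pi)^{-1/2}$. For complex $|u|\le1$ we have $(\ln w)'(t)=-t(1+o(1))$, so $|w(t)|\asymp w(t_0)$. Together with log-concavity of $w$, this gives $\kappa\asymp w(t_0)/t_0$. Thus $|w(t)|\asymp\kappa t_0$ on the disc.

Let $P_{\ell,d}$ be the Gegenbauer polynomial of $\mathbb S^{d-1}$, normalized by $P_{\ell,d}(1)=1$. The classical identities used below are in [16, Ch. 2]. We have
$$\lambda_\ell(u)=\kappa^{-1}\int_t^{\sqrt d}P_{\ell,d}(v/\sqrt d)\,w(v)\,dv .$$
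Differentiation and Rodrigues' formula give
$$\lambda_\ell'(u)=-\frac{w(t)}{\kappa t_0}P_{\ell,d}\Big(\frac t{\sqrt d}\Big),\qquad
\lambda_\ell(u)=\frac{w(t)}\kappa\,\frac{d-t^2}{(d-1)\sqrt d}\,P_{\ell-1,d+2}\Big(\frac t{\sqrt d}\Big),\tag{5}$$
the second for $\ell\ge1$. This proves (a) for $\ell=1$ and (b) for $\ell=0$.

Let $r_j=\sqrt d\,P_{j+1,d+2}(t/\sqrt d)/P_{j,d+2}(t/\sqrt d)$. The three-term recurrence reads
$$r_0=t,\qquad r_j=\frac{2j+d}{j+d}\,t-\frac{jd}{j+d}\cdot\frac1{r_{j-1}} .$$
By induction, $|r_j|\ge|t|/2$ for $j<2D$ and all complex $t$ with $|t|\ge3\sqrt D$. If such a $t$ is positive, then $t/2\le r_j\le2t$. This proves (a).

It also shows that, for $\ell\le D$, the zeros of $t\mapsto P_{\ell-1,d+2}(t/\sqrt d)$ have modulus below $t_0/2$. On the disc, each linear factor is therefore at most $1+1/(18D)$ times its modulus at $t_0$. This proves (b).

For (c), let $d'\in\{d,d+2\}$. Laplace's formula states that
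$$P_{i,d'}(v)=\mathbb E\big(v+\sqrt{-1}\sqrt{1-v^2}\,Z\big)^i,$$
where $Z$ is a coordinate of a uniform point of $\mathbb S^{d'-2}$. For $v\in[-1,1]$, the quantity in parentheses has squared modulus at most $\min\{1,v^2+Z^2\}$. By (4), $\|Z\|_{L^j}^2\le j/d$. Minkowski's inequality gives $|P_{i,d'}(v)|\le(v^2+j/d)^{j/2}$ for $i\ge j$. Insert this in (5) and use $t^2\le49D$. ∎

In particular $\lambda_0,\dots,\lambda_{2D}$ are positive and decreasing. By (3),
$$\lambda_\ell\theta_\ell^2\le(C\sqrt D\,\omega^3)^\ell\le\omega^{2\ell}\qquad(\ell\le2D).\tag{6}$$
For $\ell\le D$ define $K_\ell g=\lambda_\ell\Pi_\ell(gp)$. Lemma 1 gives $\|K_\ell g\|_\mu\le\omega^{2\ell}\|g\|_\mu$. Define the remainder $\mathcal E_u$ by
$$\frac1\kappa\int_{\mathrm{Cap}_u(x)}g\,d\mu=\sum_{\ell=0}^D\gamma_\ell(u)K_\ell g(x)+\mathcal E_ug(x),\tag{7}$$
and let $\mathcal E^*g=\sup_{u\in[-1,1]}|\mathcal E_ug|$. Let $G_0=\{p\le e^{2L}\}$. Markov's inequality gives $\mu(G_0^c)\le e^{-L}$.

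**Lemma 3.** *If $g=1$, or if $g\in L^2(\mu)$ vanishes off $G_0$, then*
$$\|1_{G_0}\mathcal E^*g\|_\mu\le(\rho^2/d)\|g\|_\mu .$$

*Proof.* Let $J=\lfloor L/2\rfloor$ and assume $\|g\|_\mu=1$. By Lemmas 1 and 2(c), a degree $\ell$ with $D<\ell\le J$ contributes at most
$$C(50\ell/d)^{(\ell-1)/2}(2eL/\ell)^\ell\le C\sqrt d\,\omega^{2\ell}.$$
These contributions sum to at most $C\rho^2d^{-3/2}$.

Let $h_u$ be the part of (7) of degree above $J$. In both cases of the lemma, $\|gp\|_\sigma\le e^L$. From
$$\sup_u|h_u|\le|h_0|+\int_{-1}^1|\partial_uh_u|\,du$$
and Lemma 2(c) with $j=J$, we get $\|\sup_u|h_u|\|_\sigma\le Cd^{-J/4}\|gp\|_\sigma$. This is immediate when $gp$ is a polynomial. It extends by density, since $h_u(x)$ is a continuous functional of $gp\in L^2(\sigma)$, uniformly in $u$ and $x$.

Passing from $\sigma$ to $\mu$ on $G_0$ costs a factor $e^L$. The high degrees thus contribute at most $Ce^{2L}d^{-J/4}\le e^{-L}$, which is smaller than any fixed power of $1/d$. ∎

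**The radius.** Put $q_\ell=K_\ell1$, so that $q_0=1$. Let
$$G=\{x\in G_0:\ \mathcal E^*1(x)\le\omega\rho\ \text{ and }\ |q_\ell(x)|\le\omega^\ell\text{ for }1\le\ell\le D\}.$$
By Lemma 1 and (6), $\|q_\ell\|_{L^{L/D}(\mu)}\le\omega^{2\ell}$. Markov's inequality and Lemma 3 give
$$\mu(G^c)\le e^{-L}+\big(\rho/(d\omega)\big)^2+D\omega^{L/D}\le\rho^2.\tag{8}$$

For $x\in G$, let $M_x(u)=\mu(\mathrm{Cap}_u(x))/\kappa$. This continuous function is within $\omega\rho$ of $\sum_\ell\gamma_\ell(u)q_\ell(x)$. By Lemma 2(b), that sum equals $1+O(\omega)$ at $0$ and has derivative at most $-c$ on $[-\frac12,\frac12]$. On this interval, therefore, $M_x$ takes every value in $[1-c,1+c]$, and
$$|u-u'|\le C\big(|M_x(u)-M_x(u')|+\rho\big).\tag{9}$$
Let $\tau(x)$ be the smallest solution of $M_x(u)=1$ in the interval. Then $|\tau(x)|\le C\omega$.

We regard functions on $G$ as vanishing elsewhere, and define on $L^2(G,\mu)$
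$$Qg(x)=\frac1\kappa\int_{\mathrm{Cap}_{\tau(x)}(x)}g\,d\mu\qquad(x\in G).$$
By Cauchy–Schwarz, $|Qg(x)|\le\kappa^{-1/2}\|g\|_\mu$.

**The weak norm.** For a polynomial $h$ of degree at most $2D$, let
$$\|h\|_K^2=\sum_\ell\|\Pi_\ell h\|_\sigma^2/\lambda_\ell .$$
For $g\in L^2(G,\mu)$, let
$$[g]=\sup\{\langle g,h\rangle_\mu:\ \deg h\le D,\ \|h\|_K\le1\},\qquad\|g\|_*=[g]+\rho\|g\|_\mu .$$
Expanding in harmonics shows that
$$[g]^2=\sum_{\ell\le D}\|K_\ell g\|_K^2=\sum_{\ell\le D}\langle g,K_\ell g\rangle_\mu.\tag{10}$$

By Lemma 1 and (6), $\|\Pi_\ell h\|_\mu\le\omega^\ell\|h\|_K$. So $\|h\|_\mu\le2\|h\|_K$, and the part of $h$ above degree $D$ has $\mu$-norm at most $\rho\|h\|_K$. It follows that
$$\rho\|g\|_\mu\le\|g\|_*\le3\|g\|_\mu,\qquad|\langle g,h\rangle_\mu|\le\|g\|_*\|h\|_K\quad(\deg h\le2D).\tag{11}$$

For $v\in L^\infty(G,\mu)$, let $\|v\|_{\mathcal M}$ be the operator norm of $g\mapsto vg$ with respect to $\|\cdot\|_*$. This norm is submultiplicative, and
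$$\|v\|_\infty\le\|v\|_{\mathcal M}\le(3/\rho)\|v\|_\infty.\tag{12}$$
The right inequality follows from (11). For the left one, (11) gives $\|v\|_\infty^j\le(3/\rho)\|v\|_{\mathcal M}^j$, and we let $j\to\infty$. Thus $\|\cdot\|_{\mathcal M}$ makes $L^\infty(G,\mu)$ a Banach algebra.

**Lemma 4.** $\|\tau\|_{\mathcal M}\le C\sqrt D\,\omega$.

*Proof.* We first bound $\|q_\ell\|_{\mathcal M}$ for $1\le\ell\le D$. Let $h_j\in\mathcal H_j$ with $j\le D$. Hölder's inequality with exponents $2D+2$ and $2+2/D$, followed by (4), gives
$$\|q_\ell h_j\|_\sigma\le e(3D)^{\ell/2}\|q_\ell\|_\sigma\|h_j\|_\sigma .$$
The product has degree at most $j+\ell$, and $\|q_\ell\|_\sigma\le\lambda_\ell\theta_\ell$. Lemma 2(a) gives $\lambda_\ell\lambda_j/\lambda_{j+\ell}\le C^\ell$. By (6) and (3),
$$\|q_\ell h_j\|_K^2\le e^2(CD)^\ell\lambda_\ell\theta_\ell^2\,\|h_j\|_K^2\le e^2\omega^{2\ell}\|h_j\|_K^2 .$$
Summing the norms over $j$ gives $\|q_\ell h\|_K\le C\sqrt D\,\omega^\ell\|h\|_K$ whenever $\deg h\le D$. By (11), $[q_\ell g]\le C\sqrt D\,\omega^\ell\|g\|_*$. Since also $|q_\ell|\le\omega^\ell$ on $G$,
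$$\|q_\ell\|_{\mathcal M}\le C\sqrt D\,\omega^\ell .$$

Now treat $e_0(x)=\mathcal E_{\tau(x)}1(x)$ as a fixed function. By (12), $\|e_0\|_{\mathcal M}\le3\omega$. The equation $M_x(\tau(x))=1$ says that $\tau=\Psi(\tau)$ pointwise, where
$$\Psi(v)=v-\frac1{\gamma_0'(0)}\Big(\gamma_0(v)-1+\sum_{\ell=1}^D\gamma_\ell(v)q_\ell+e_0\Big).$$
The Taylor coefficients of the $\gamma_\ell$ are bounded by $C$, and the linear term of $\gamma_0$ cancels in $\Psi$. So on the ball $\|v\|_{\mathcal M}\le r\le\frac12$, we have $\|\Psi(v)\|_{\mathcal M}\le C(r^2+\sqrt D\omega)$, and $\Psi$ has Lipschitz constant at most $C(r+\sqrt D\omega)$.

Take $r=C_1\sqrt D\omega$ with a large absolute constant $C_1$. Then $\Psi$ is a contraction of the ball into itself, and has a fixed point $v$ there. By (12), for almost every $x$ the same estimates make the scalar map at $x$ a contraction of $[-r,r]$. Both $v(x)$ and $\tau(x)$ are fixed points in that interval, so they are equal. ∎

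**Lemma 5 (positivity).** *For every $g\in L^2(G,\mu)$,*
$$\langle g,Qg\rangle_\mu\ge\tfrac12[g]^2-\rho^2\|g\|_\mu^2 .$$
*Consequently, for each polynomial $f$ of degree at most $D$ and each $\nu\ge2\rho^2$, there is $\varphi\in L^2(G,\mu)$ with*
$$\|\varphi\|_\mu\le\nu^{-1/2}\|f\|_K,\qquad\|Q\varphi-f\|_{L^1(\mu)}\le(\sqrt\nu+2\rho)\|f\|_K .$$

*Proof.* By Lemmas 2(b) and 4, $\|\gamma_\ell(\tau)-1\|_{\mathcal M}\le C\sqrt D\omega$. Using (7), (10) and Lemma 3,
$$\begin{aligned}
\langle g,Qg\rangle_\mu&\ge[g]^2-\sum_{\ell\le D}\big[(\gamma_\ell(\tau)-1)g\big]\,\|K_\ell g\|_K-\frac{\rho^2}d\|g\|_\mu^2\\
&\ge[g]^2-CD\omega\,\|g\|_*[g]-\frac{\rho^2}d\|g\|_\mu^2 .
\end{aligned}$$
Since $D\omega=o(1)$, the first claim follows.

The bounded operator $Q+\nu I$ is therefore coercive. By the Lax–Milgram theorem, some $\varphi$ solves $Q\varphi+\nu\varphi=f1_G$. Pairing with $\varphi$ gives
$$\tfrac12[\varphi]^2+\tfrac\nu2\|\varphi\|_\mu^2\le\langle\varphi,f\rangle_\mu\le[\varphi]\,\|f\|_K\le\tfrac12[\varphi]^2+\tfrac12\|f\|_K^2 .$$
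This bounds $\|\varphi\|_\mu$. The $L^1$ error on $G$ is at most $\nu\|\varphi\|_\mu$. By (8), the error off $G$ is at most $\rho\|f\|_\mu\le2\rho\|f\|_K$. ∎

## 5. STATISTICAL PROPERTIES OF N³

### 5.1. Proof of Theorem 1

We first return to finitely many prototypes, still within one block.

**Lemma 6.** *Let $\varphi\in L^2(G,\mu)$, $k=\lceil\kappa m\rceil<m$ and $H_\varphi(x)=k^{-1}\sum_{j\to_kx}\varphi(z_j)$. For $x\sim\mu$ independent of the prototypes,*
$$\mathbb E|H_\varphi(x)-Q\varphi(x)|\le C\big(\kappa^{-3/2}m^{-1/2}+\rho/\kappa\big)\|\varphi\|_\mu .$$

*Proof.* For each fixed $x$, we have $\mathbb EH_\varphi(x)^2\le(m/k)\|\varphi\|_\mu^2\le\|\varphi\|_\mu^2/\kappa$. With (8), this handles $x\notin G$.

Fix $x\in G$. Let $\eta$ be the $\mu$-mass of the cap around $x$ whose boundary passes through the $(k+1)$-th neighbor. It has law $\mathrm{Beta}(k+1,m-k)$, so $\mathbb E(\eta/\kappa-1)^2\le C/(\kappa^2m)$. By the Chebyshev and Cauchy–Schwarz inequalities, the event $|\eta/\kappa-1|>c$ contributes at most $C\kappa^{-3/2}m^{-1/2}\|\varphi\|_\mu$.

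Off this event, the cap equals $\mathrm{Cap}_u(x)$ up to a $\mu$-null set, for some $|u|\le\frac12$. By (9), $|u-\tau(x)|\le C(|\eta/\kappa-1|+\rho)$. Given $\eta$, the $k$ neighbors, taken in random order, are independent draws from $\mu$ conditioned on the cap. The conditional standard deviation of $H_\varphi(x)$ is thus at most
$$\|\varphi\|_\mu/\sqrt{k\eta}\le C\kappa^{-1}m^{-1/2}\|\varphi\|_\mu .$$
Its conditional mean is $\kappa/\eta$ times (7) with $g=\varphi$. By Lemma 2(b), this differs from $Q\varphi(x)$ by at most
$$C\big(|\eta/\kappa-1|+\rho\big)\sum_{\ell\le D}|K_\ell\varphi(x)|+C\,\mathcal E^*\varphi(x).$$
Average over $\eta$ and $x$, using $\sum_\ell\|K_\ell\varphi\|_\mu\le2\|\varphi\|_\mu$ and Lemma 3. ∎

The next lemma replaces the weak learning assumption. Its proof adapts [12, 13].

**Lemma 7.** *Let $H^\circ$ be any leveraged rule, with coefficients $\alpha^\circ$, and let $V=\sum_{b,j}|\alpha^\circ_{bj}|\sqrt{m_{bj}/m}$. The unclipped rule $H_T$ after $T$ steps satisfies*
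$$R_S(H_T)\le R_S(H^\circ)+(V^2/T)^{1/5}.$$

*Proof.* Normalize the indicators of the nonempty inverse neighborhoods to unit norm in $L^2(S)$. Let $\Gamma_t$ be the largest absolute derivative of $R_S$ at $H_t$ along one of them. The algorithm takes a descent step of length $\Gamma_t/\beta$ along a maximizer. This lowers $R_S$ by at least $\Gamma_t^2/(2\beta)$.

Let $g_t=R_S(H_t)-R_S(H^\circ)$, so that $g_0\le1$. We may assume $g_T>0$. Put $V_t=V+\sum_{i<t}\Gamma_i/\beta$. Convexity gives $g_t\le\Gamma_tV_t$. With $r=\Gamma_t/(\beta V_t)$, we obtain
$$g_{t+1}\le(1-r/2)g_t,\qquad V_{t+1}=(1+r)V_t .$$
So $g_t^2V_t$ does not increase, and is at most $V$. Therefore $\Gamma_t\ge g_t^3/V$ and $g_{t+1}\le g_t-g_t^6/(2V^2)$. This gives $g_{t+1}^{-5}\ge g_t^{-5}+V^{-2}$. Sum over $t$. ∎

*Proof of Theorem 1.* Fix $f=\sum_bf_b\in\mathcal P(s,B)$.

*Approximation.* Let $W^2=B^2/\lambda_s$. Then $W^2\le C^sB^2d^{s/2}$ and $\sum_b\|f_b\|_K\le\sqrt n\,W$. Apply Lemma 5 in each block with $\nu=\varepsilon^2/(nW^2)$, which exceeds $2\rho^2$. The resulting functions $\varphi_b$ satisfy
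$$\Phi:=\sum_b\|\varphi_b\|\le nW^2/\varepsilon\le C^sB^2nd^{s/2}/\varepsilon,$$
where each norm is taken under the law of its block. Let $H^\circ(x)=\sum_bH_{\varphi_b}(x^b)$. By Lemmas 5 and 6,
$$\mathbb E|H^\circ(x)-f(x)|\le\varepsilon+2\rho\sqrt n\,W+C\big(\kappa^{-3/2}m^{-1/2}+\rho/\kappa\big)\Phi .$$
The terms containing $\rho$ tend to zero, because $n\le d^a$ and $\kappa=d^{-o(1)}$. For large $A$ and $d$, the total is at most $2\varepsilon$. As $H^\circ$ is independent of $S$ and $F$ is 2-Lipschitz,
$$\mathbb ER_S(H^\circ)\le R(f)+4\varepsilon .$$

*Optimization.* In each block $\sum_jm_{bj}=km$, however large the hubs are. Cauchy–Schwarz gives
$$V\le\sum_b\Big(k^{-1}\sum_j\varphi_b(z_j^b)^2\Big)^{1/2},\qquad\text{so}\qquad\mathbb EV\le\Phi/\sqrt\kappa .$$
For large $A$, Lemma 7 and Jensen's inequality give $\mathbb ER_S(H_T)\le R(f)+5\varepsilon$. By (1), clipping adds at most $F(1/\varepsilon)\le\varepsilon$.

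*Estimation.* Condition on the prototypes, and consider all clipped rules with at most $T$ nonzero coefficients. Their losses lie in $[0,3/\varepsilon]$. For a fixed set of $T$ pairs $(b,j)$, each level set of the loss is trivial or is a halfspace in the $T$ features $y\,1[j\to_kx^b]$.

By Sauer's lemma and a count of the supports, these level sets have at most $(enm/T)^{3T}$ traces on $m$ points. Symmetrization and integration over the levels give
$$\mathbb E\sup_H\big(R(H)-R_S(H)\big)\le\frac C\varepsilon\sqrt{\frac{T\ln(enm/T)}m}.$$
This is at most $\varepsilon$ when $m\ge AT\ln(2n)$ and $A$ is large. Adding the bounds proves the theorem. ∎

### 5.2. The threshold and the sample size are sharp

Call a rule *ordinal* if its prediction at $x$ depends only on the training data, on independent randomness, and on the $n$ orderings of the training points by distance to $x$ within each block. It may use the training coordinates freely, and it may know the distribution.

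This covers every leveraged rule, every choice of $k$ or of rank weights, and every way of pooling the blocks, including those of [1]. It does not cover learned metrics, or rules that read the numerical distances to the query.

**Theorem 2.** *Let $d$ be large, $\sqrt d\le L\le d$ and $n\ge1$. There is a distribution whose blocks have deficiency at most $L$, and an $f\in\mathcal P(1,8)$ with $yf(x)\ge1$ almost surely, such that every ordinal rule using $M$ training points, prototypes included, has expected error at least*
$$\tfrac12-3nM^2e^{-cL^2/d}.$$

*Proof.* Let $\zeta=\sqrt{L/(18d)}$ and $\upsilon=e^{-L/2}$, so that $\upsilon\le\zeta/2$. Draw $y$ uniformly. Given $y$, draw the blocks independently, each of the form $(h,\sqrt{1-h^2}\,\xi)$. Here $\xi$ is uniform on $\mathbb S^{d-2}$. Independently of $\xi$, the coordinate $h$ is uniform on $[\zeta,\zeta+\upsilon]$ if $y=-1$, and on $[2\zeta,2\zeta+\upsilon]$ if $y=+1$.

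We have $h^2\le9\zeta^2\le\frac12$. Under $\sigma$, the density of the first coordinate at $h$ is at least $e^{-dh^2}\ge e^{-L/2}$. Each block thus has $p\le e^L$, and so has deficiency at most $L$.

Let $f=4h/\zeta-7$, evaluated in the first block. Then $yf\ge1$, and $\|f\|_\sigma^2=49+288/L\le64$.

Within one block, the inner product of the query with training point $j$ is
$$hh_j+\sqrt{1-h^2}\sqrt{1-h_j^2}\,\langle\xi,\xi_j\rangle .$$
Suppose that the numbers $\langle\xi,\xi_j\rangle$ have modulus below $\zeta^2/4$ and differ pairwise by more than $4\upsilon$. The ordering is then determined as follows.

- Every positive training point precedes every negative one, since their first terms differ by at least $\zeta^2/2$.
- Within a class, the order is that of the $\langle\xi,\xi_j\rangle$. Indeed, the product of the square roots is at least $\frac12$, and moving $h_j$ within its interval changes the inner product by at most $2\upsilon$.

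The ordering so described depends only on $\xi$ and the training data. It is independent of the query's label, so a rule given these orderings errs with probability $\frac12$.

It remains to bound the probability that the supposition fails. By the spherical cap bound,
$$\Pr\big(|\langle\xi,\xi_j\rangle|\ge\zeta^2/4\big)\le2e^{-(d-1)\zeta^4/32}\le2e^{-cL^2/d}.$$
Given $\xi$, these inner products are independent with densities at most $\sqrt d$. A given pair is therefore too close with probability at most $8\sqrt d\,\upsilon\le e^{-cL^2/d}$. A union bound over points, pairs and blocks finishes the proof. ∎

For polynomial $n$, Theorem 1 solves every such separable problem with polynomially many examples when $L\le\sqrt d/\ln^5d$. Theorem 2 rules this out as soon as $L/\sqrt{d\ln d}\to\infty$.

**Remark (the order $d^s$ is necessary for any method).** Let $n=1$, $\mu=\sigma$ and $\Pr(y=1\mid x)=1/(1+e^{-f(x)})$, with $f$ uniform on the unit sphere of $\mathcal H_s$. Then $f$ minimizes the logistic risk, so Theorem 1 gives any fixed excess error with $O(d^s)$ examples.

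Conversely, a classifier $\psi$ has error $\frac12-\frac12\int\psi\tanh(f/2)\,d\sigma$. The integral is odd and $\frac12$-Lipschitz in $f$. By concentration on the sphere, it is centered and sub-Gaussian with variance proxy $C/\dim\mathcal H_s$.

Given the unlabeled points and its own randomness, a learner has at most $2^m$ possible outputs. Its expected error is therefore at least $\frac12-C\sqrt{m/\dim\mathcal H_s}$. By (4) and the Paley–Zygmund inequality, the Bayes error is at most $\frac12-c\,9^{-s}$. Since $\dim\mathcal H_s\ge(d-1)^s/s!$, a small enough constant excess error requires $m=\Omega(d^s)$.

## 6. DIVIDE AND CONQUER: WHY SPLITTING HELPS

Consider now a descriptor $X$ on the unit sphere of $\mathbb R^{nd}$. A *random split* draws one uniformly random orthogonal matrix $U$, used for all observations. It cuts $UX$ into $n$ blocks of length $d$ and normalizes each block.

**Theorem 3.** *For all $a\ge1$, $B>0$ and $\varepsilon\in(0,1)$ there are $A,d_0$ with the following property. Let $d\ge d_0$ and $n\le d^a$, and suppose that the law of $X$ has deficiency at most*
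$$\Lambda=\frac{n\sqrt d}{60\ln^5d}.$$
*Run Algorithm 1 on a random split, with $k,T,m$ as in Theorem 1 for $s=1$ and $L=\sqrt d/\ln^5d$. This requires $n^2d^{1+o(1)}$ examples. Then*
$$\mathbb ER(\hat H)\le R(f)+8\varepsilon$$
*for every $f(X)=w_0+\langle w,X\rangle$ with $w_0^2+|w|^2/(nd)\le B^2$.*

*Proof.* *The blocks lie below the threshold.* In this step, $\sigma$, $\mathcal H_\ell$ and the density $p$ of $X$ refer to $\mathbb S^{nd-1}$. Let $\mu_b$ be the law of block $b$ given $U$. This block is a function of the projection of $X$ on a uniformly random $d$-dimensional subspace. Let $\mathcal C$ denote conditional expectation under $\sigma$ given that projection. By Jensen's inequality, $e^{\Delta(\mu_b)}\le\|\mathcal Cp\|_\sigma^2$. We claim that
$$\mathbb E_U\|\mathcal Cp\|_\sigma^2\le3e^{30\Lambda/n}=3e^{L/2}.\tag{13}$$

For $n\le30$ this follows from $\|p\|_\sigma^2\le e^\Lambda$. Let $n>30$. The operator $\mathcal C$ averages over the orthogonal maps that fix the subspace pointwise. It therefore projects each $\mathcal H_\ell$ onto its invariant part.

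On the sphere, the invariant polynomials of degree at most $\ell$ are exactly the polynomials of degree at most $\ell$ in the $d$ projected coordinates. So the invariant part of $\mathcal H_\ell$ has dimension $\binom{\ell+d-1}\ell$. Also, $\dim\mathcal H_\ell\ge\binom{\ell+nd-2}\ell$. By Schur's lemma, $\mathbb E_U\mathcal C$ acts on $\mathcal H_\ell$ as the ratio of the two dimensions, which is at most
$$\prod_{i=0}^{\ell-1}\frac{d+i}{nd-1+i}\le\Big(\frac{d+\ell}{nd}\Big)^\ell .$$
The product is nonincreasing in $\ell$. With $J=\lfloor\Lambda/2\rfloor$, Lemma 1 gives
$$\mathbb E_U\|\mathcal Cp\|_\sigma^2\le1+\sum_{\ell=1}^J\Big(\frac{2e\Lambda(d+\ell)}{\ell nd}\Big)^\ell+e^\Lambda\Big(\frac{d+J}{nd}\Big)^J .$$

The $\ell$-th summand is at most $(4e\Lambda/n)^\ell/\ell!+(4e/\sqrt d)^\ell$. The last term is at most $1$, because $(d+J)/(nd)\le e^{-3}$ and $J\ge\Lambda/3$. The total is at most $e^{4e\Lambda/n}+2$, which proves (13).

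By Markov's inequality, all blocks have deficiency at most $L$, except with probability at most $3ne^{-L/2}=o(1)$.

*Normalization preserves linear classifiers.* Fix $X$ and let $v=UX$, a uniform unit vector with blocks $v^b$. Put
$$\hat v=n^{-1/2}\big(v^b/|v^b|\big)_{b\le n},\qquad\chi=\langle v,\hat v\rangle .$$
Since $|v^b|^2$ has law $\mathrm{Beta}(d/2,(n-1)d/2)$ for $n\ge2$,
$$\mathbb E|\hat v-v|^2\le n\sum_b\operatorname{Var}|v^b|^2\le2/d .$$
For $n=1$ the left side is zero. In either case $\mathbb E\chi\ge\frac12$. The spherical gradient of $\chi$ has norm at most $|\hat v-v|$, so the Poincaré inequality gives $\operatorname{Var}\chi\le2/(d(nd-1))$.

Define $f_U=w_0+\langle Uw,\hat v\rangle/\mathbb E\chi$. As a function of the normalized blocks, it belongs to $\mathcal P(1,2B)$.

Write $Uw=\langle w,X\rangle v+w'$. Given $v$, the vector $w'$ is uniform on a sphere of radius at most $|w|$ in $v^\perp$. Then
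$$(f_U-f(X))\,\mathbb E\chi=\langle w,X\rangle(\chi-\mathbb E\chi)+\langle w',\hat v-v\rangle .$$
Each term on the right has second moment at most $2|w|^2/(d(nd-1))\le4B^2/d$. Hence $\mathbb E_UR(f_U)\le R(f)+CB/\sqrt d$.

Finally, apply Theorem 1 with $2B$ in place of $B$, conditionally on each $U$ for which all blocks have deficiency at most $L$. For the remaining $U$, the clipped rule has risk at most $3/\varepsilon$. Both additional terms tend to zero. ∎

**Comments on Theorem 3.** Write $N=nd$ for the full length and $\Lambda$ for the full deficiency.

- Without splitting, Theorem 2 forces $\Omega(e^{c\Lambda^2/N})$ examples in the worst case, for $\sqrt N\le\Lambda\le N$.
- A random split into $n\ge3600(\Lambda^2/N)\ln^{10}N$ blocks makes the sample size polynomial, as long as the blocks keep length $N^{\Omega(1)}$.

Thus the exponent $\Lambda^2/N$ of the lower bound is also, up to logarithms, a sufficient number of splits. For $\Lambda=N^{3/4}$, about $\sqrt N$ splits reduce the sample size from $e^{\Omega(\sqrt N)}$ to $N^{3/2+o(1)}$.

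For a *fixed* split in which each block may carry deficiency $\Lambda/n$, Theorems 1 and 2 show that this number of splits is also necessary, up to logarithms. We do not claim that lower bound after a random rotation.

## 7. CONCLUSION

Below an entropy deficiency of about $\sqrt d$, boosting turns ordinary neighbor lists into a learner of bounded-norm, fixed-degree polynomials with essentially the optimal number of examples. Above it, the lists can lose the label altogether. Splitting helps because a random block sheds deficiency faster than its threshold falls.

The results are asymptotic in the dimension, have large constants, and use values of $k$ well above those common in practice. They concern Euclidean normalization and jointly boosted blocks. It remains open to close the logarithmic gap at the threshold, and to decide whether $L^2/d$ is the true exponent for unsplit descriptors above it.
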